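# Frames and fast spectral solvers on Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting the Fourier basis of a box to a subdomain gives a frame in which smooth functions can be approximated with spectral accuracy. We show that elliptic boundary value problems can be solved in this frame at nearly linear cost. The result covers second-order linear systems with bounded measurable coefficients on bounded Lipschitz domains, in any fixed dimension $d\ge2$, with Dirichlet, Neumann, Robin or mixed conditions. We assume Gårding's inequality, uniqueness, and a density condition on the Dirichlet boundary. From local integrals of the data, coefficients and geometry on a Cartesian grid, a deterministic algorithm computes a Fourier sum of degree $2n$ whose $H^1$ error is at most a constant times the best $\epsilon$-regularized error of degree $n$. It uses $n^d\log^{O(d)}(n/\epsilon)$ arithmetic operations and needs no regularity of the solution beyond $H^1$.

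The proof rests on a general principle. On a Lipschitz domain, any solver for the residual equation that satisfies a first-order quasi-optimality estimate in $H^1$ can be raised to spectral accuracy by calling it $O(\log(n/\epsilon))$ times on one fixed grid. For the Dirichlet problem for Poisson's equation with a solution in $C^2(\overline\Omega)$, we also give a version that uses only point values, with the best error measured in $C^2$.

**Keywords** frames, Fourier extension, spectral methods, Lipschitz domains, defect correction, fast solvers

**AMS subject classifications** 42C15, 65N35, 65N22, 65T40, 65Y20

## 1 Introduction

Spectral methods converge at a rate limited only by the smoothness of the solution. On boxes and a few other separable domains, they can also be run at close to the cost of an FFT. Both properties rely on explicit bases, which general domains lack. Adcock and Huybrechs [1] showed that, for approximating a given function, a frame can replace the basis if the computation is regularized. Here we carry this over to the solution of boundary value problems, at nearly linear cost.

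### 1.1 The Fourier frame

Let $\Omega$ be a Lipschitz domain with $\overline\Omega\subset(-1,1)^d$, and let $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$. The functions $\phi_k(x)=2^{-d/2}e^{i\pi k\cdot x}$, $k\in\mathbb Z^d$, form an orthonormal basis of $L^2(\mathbb T)$ and a tight frame for $L^2(\Omega)$. Put
$$V_n=\operatorname{span}\{\phi_k:|k|\le n\},\qquad |k|=\max_i|k_i|,\qquad N=(2n+1)^d.$$
We write $\|v\|$ for the norm of $L^2(\mathbb T)$. For $v\in V_n$ this is the $\ell^2$-norm of its frame coefficients.

The main conclusion of [1] is that the accuracy attainable numerically is the best accuracy available with moderate coefficients. In the energy norm of a second-order problem, the corresponding quantity is
$$E_{n,\epsilon}(u)=\inf\{\|u-v\|_{H^1(\Omega)}+\epsilon\|v\|:v\in V_n\},\tag{1.1}$$
where $\epsilon$ is a small threshold. It is our benchmark throughout.

### 1.2 Motivations

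Solving PDEs without a fitted mesh is a principal reason for interest in this frame [1, §3]. There are three obstacles. First, the frame elements do not satisfy essential boundary conditions, and on a Lipschitz domain the solution need not have the regularity used by standard ways of imposing them weakly. Second, the regularized systems have condition numbers that are powers of $1/\epsilon$, so standard iterations are slow. Third, the systems are dense. Even for approximating a known function on a planar domain, the algorithm of [16] takes $O(N^2\log^2N)$ operations.

### 1.3 Overview and main results

Our main result is Theorem 6.4. Let $u$ solve a well-posed elliptic problem of the form described in §2.3, and put $\ell=\log(n/\epsilon)$. From the local integrals listed in §2.4, we compute $\tilde u\in V_{2n}$ with
$$\|u-\tilde u\|_{H^1(\Omega)}+\epsilon\|\tilde u\|\le C\,E_{n,\epsilon}(u)\tag{1.2}$$
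in $O((n+\ell)^d\ell^{3d+2})$ operations. The constants are independent of $n$, $\epsilon$ and $u$. In particular, one algorithm of cost $N\log^{O(d)}N$ attains the rate $N^{-(s-1)/d}$ for $u\in H^s(\Omega)$, for every $s\ge1$ at once (Corollary 6.5).

The algorithm never solves a global system in the frame. It alternates between two steps:

1. Estimate the current error with a first-order method.
2. Add this estimate to the iterate, and approximate the sum in the frame.

The iteration contracts in the regularized norm that appears in (1.1). In §3 we show that differentiation on $V_{2n}$ has size $O(\ell(n+\ell))$ in such a norm. A grid only logarithmically finer than the wavelength therefore resolves the whole truncated frame, up to the boundary, to a small fixed relative accuracy. In §4 we carry out the second step using small regularized least-squares problems.

Theorem 5.2 combines these facts. It makes no reference to a differential equation, and applies to any procedure that satisfies the first-order estimate (5.3). In §6 we construct a fast procedure of this kind, which proves (1.2). In §7 we remove all quadrature for Poisson's equation with Dirichlet data.

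### 1.4 Relation to existing work

Bounds of the form (1.1) are due to [1], and were extended to indirect data in [2]. Fast algorithms for function approximation in frames are given in [7, 16]. Fourier embedding and related methods for PDEs include [5, 15, 20, 23, 24, 28], and several are very effective in practice. Spectral solvers of nearly optimal complexity are known on separable domains [9]. Wavelet frame methods [27] have optimal complexity, but a fixed order. We are not aware of an earlier method with both a spectral quasi-optimality bound and nearly linear cost on general Lipschitz domains.

Several ingredients are borrowed. The outer iteration is a defect correction [26]. Low-order solvers were used to obtain high finite order on general regions in [19], and to precondition spectral methods in [18]. Lemma 3.1 is in the spirit of the univariate estimates of Adcock and Shadrin [3], where a factor $\log(1/\epsilon)$ also appears. Section 4 uses a partition of unity [10, 17], local Fourier extensions (compare [29]), and Ehrenpreis-type cutoffs [13, §1.3]. The first-order scheme in §6 is assembled from standard tools: unfitted elements [6], the weak exterior material of the finite cell method [8], boundary averages [22], a duality argument [21], and multilevel preconditioning [4, 14].

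## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge2$, the integer $n\ge2$ is even, $0<\epsilon\le1/2$, and $\ell=\log(n/\epsilon)>1$. The norms of $H^s(\Omega)$ and $H^s(\mathbb T)$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,\mathbb T}$. We write Fourier series as $v=\sum\hat v_ke^{i\pi k\cdot x}$. For $v\in V_{2n}$,
$$\sum|\hat v_k|\lesssim n^{d/2}\|v\|,\qquad\|\partial_iv\|\le2\pi n\|v\|.\tag{2.1}$$

Implied constants depend only on $\Omega$ in §§3–5, and also on the boundary value problem in §§6–7. They never depend on $n$, $\epsilon$, the grid size or the right-hand sides. Vector-valued functions have a fixed number of components and are treated componentwise. Operations are counted in exact complex arithmetic, with roots of unity available at unit cost.

### 2.2 Lipschitz domains

A Lipschitz domain is a bounded connected open set that lies locally on one side of a Lipschitz graph. Let $\sigma$ be surface measure and $\Sigma_t$ the $t$-neighbourhood of $\partial\Omega$. We use four standard facts; see [11, Ch. 1] and [25, Ch. VI].

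**(G1)** There is $s_0>0$ such that $\Omega$ is a finite union of open sets $O$, each having $d$ linearly independent unit vectors $e$ with $O+[0,s_0]e\subset\Omega$.

**(G2)** For $x\in\overline\Omega$ and $0<t\le1$, the set $\Omega\cap B(x,t)$ contains a ball of radius $\gtrsim t$.

**(G3)** There is a linear extension operator $\mathcal E$, bounded from $H^s(\Omega)$ to $H^s(\mathbb T)$ for every $s\ge0$.

**(G4)** For $w\in H^1(\mathbb T)$ and $t>0$,
$$\|w\|_{L^2(\partial\Omega)}^2+t^{-1}\|w\|_{L^2(\Sigma_t)}^2\lesssim\|w\|\,\|w\|_{1,\mathbb T}.$$

The last follows by applying $\|g\|_\infty^2\lesssim\|g\|_{L^2}\|g\|_{H^1}$ on segments transversal to the boundary.

### 2.3 Boundary value problems

Let $\Gamma\subset\partial\Omega$ be closed, and suppose that
$$\sigma(\Gamma\cap B(x,t))\gtrsim t^{d-1},\qquad x\in\Gamma,\quad0<t\le1.\tag{2.2}$$
Both $\Gamma=\emptyset$ and $\Gamma=\partial\Omega$ are allowed. Let $H^1_\Gamma$ consist of the functions in $H^1(\Omega)$ whose trace vanishes on $\Gamma$. With $\partial_0$ denoting the identity, put
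$$a(w,\xi)=\sum_{i,j=0}^d\int_\Omega a_{ij}\partial_jw\cdot\overline{\partial_i\xi}\,dx+\int_{\partial\Omega}bw\cdot\overline\xi\,d\sigma.$$
The coefficients are bounded and measurable, and may be complex matrices. We assume Gårding's inequality
$$\operatorname{Re}a(\xi,\xi)\ge\alpha\|\xi\|_1^2-C_G\|\xi\|_0^2,\qquad\xi\in H^1_\Gamma,\tag{2.3}$$
with $\alpha>0$. We also assume uniqueness: the only $w\in H^1_\Gamma$ with $a(w,\cdot)=0$ on $H^1_\Gamma$ is $w=0$.

Let $f$ be a bounded antilinear functional on $H^1_\Gamma$, and let $g$ be the trace of an $H^1$ function. By the Fredholm alternative, there is exactly one $u\in H^1(\Omega)$ with
$$u=g\ \text{ on }\Gamma,\qquad a(u,\xi)=f(\xi)\quad\text{for all }\xi\in H^1_\Gamma.\tag{2.4}$$

Examples include diffusion with discontinuous coefficients and linear elasticity, both with $\Gamma\ne\emptyset$, and the Helmholtz equation with an impedance condition at a fixed wavenumber.

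### 2.4 Grids and input data

Let $h=2^{-J}\le1/4$. The *nodes* are the points $y\in h\mathbb Z^d$ of $\mathbb T$, and the *cells* are the cubes $y+[0,h)^d$. A cell is *interior* if it is contained in $\Omega$.

Let $Y_h$ be the space of continuous piecewise multilinear functions on $\mathbb T$, with hat functions $\beta_y$. A node $y$ is *constrained* if $y+[-h,h]^d$ meets $\Gamma$, and *free* otherwise. The free hats span a space $W_h$, whose elements vanish on $\Gamma$. Note that $W_{2h}\subset W_h$. Put $\omega_y=y+[-2h,2h)^d$.

The algorithm of §6 takes the following input.

* **(I1)** The lists of interior cells and constrained nodes.
* **(I2)** The load $f(\beta_y)$ at each free node, and the mean of $g$ over $\Gamma\cap\omega_y$ at each constrained node.
* **(I3)** For each cell $Q$, the polynomial moments up to degree $O(\ell)$ of $a_{ij}\,dx$ on $Q\cap\Omega$, of $b\,d\sigma$ on $Q\cap\partial\Omega$, and of $d\sigma$ on $Q\cap\Gamma$.

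These are $O(h^{-d}\ell^d)$ numbers. The cost of producing them depends on how the problem is described, and is not counted. The right-hand sides enter only through (I2), which is what a lowest-order finite element method would use.

## 3 Differentiation in the regularized norm

On $V_{2n}$ we use the norms
$$\|v\|_{\rm reg}=\|v\|_1+\epsilon\|v\|,\qquad\|v\|_*=\|v\|_0+(\epsilon/n)\|v\|.$$
By (2.1),
$$\|v\|_*+\sum_{i=1}^d\|\partial_iv\|_*\lesssim\|v\|_{\rm reg}.\tag{3.1}$$

### 3.1 A Markov inequality

**Lemma 3.1.** *There is $\mu$, with $n\le\mu\lesssim\ell(n+\ell)$, such that*
$$\|\partial_iv\|_*\le\mu\|v\|_*,\qquad v\in V_{2n},\quad1\le i\le d.$$
*In particular, $\|v\|_2\lesssim\mu\|v\|_{\rm reg}$.*

*Proof.* Put $q=\lceil(d+1)\ell\rceil$, $\kappa=2\pi\sqrt d$, $B=\sum|\hat v_k|$, and $s=\min\{s_0,\ q/(8\kappa n)\}$. Let $g$ be the restriction of $v$ to a segment $I$ of length between $s/2$ and $s$, parametrized by arc length. Then $|g^{(q)}|\le(\kappa n)^qB$. Since $q!\ge(q/e)^q$ and $e^2<8$, the Taylor polynomial $p$ of degree $q-1$ at an endpoint satisfies
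$$|g-p|\le e^{-q}B,\qquad|g'-p'|\le(q/s)e^{-q}B\qquad\text{on }I.$$
The $L^2$ Markov inequality [12] states that $\|p'\|_{L^2(I)}\le Cq^2|I|^{-1}\|p\|_{L^2(I)}$, with $C$ absolute. Hence
$$\int_I|g'|^2\lesssim q^4s^{-2}\int_I\big(|g|^2+e^{-2q}B^2\big).\tag{3.2}$$

Take a set $O$ and one of its directions from (G1), and sweep $O$ a distance $s_0$ in that direction. Each parallel line meets the swept set in intervals of length at least $s_0$. Split these into segments as above, sum (3.2), and integrate over the lines. Doing this for all $d$ directions and all $O$ gives
$$\|\nabla v\|_0\lesssim(q^2/s)\big(\|v\|_0+e^{-q}B\big).$$
Here $q^2/s\lesssim\ell(n+\ell)$, and $e^{-q}B\lesssim(\epsilon/n)\|v\|$ by (2.1). The remaining part of $\|\partial_iv\|_*$ is also bounded by (2.1). The last claim follows from (3.1). ∎

The regularization is essential here. On a short interval, the univariate space $V_n$ contains all polynomials of degree $n$ in $\sin\pi x$. With $\epsilon=0$ the constant would therefore be at least of order $n^2$.

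### 3.2 Sampling on the grid

Let $X$ be the set of centres of the interior cells. A *data set* $U=(U_0,U')$ assigns a value $U_0(x)$ and a vector $U'(x)\in\mathbb C^d$ to each $x\in X$. Its norm is
$$[U]^2=h^d\sum_{x\in X}\big(n^2|U_0(x)|^2+|U'(x)|^2\big).$$
For $v\in C^1$, let $\mathcal Jv$ be the values of $(v,\nabla v)$ on $X$. For $w\in H^1(\Omega)$, let $\mathcal Aw$ be the averages of $(w,\nabla w)$ over the interior cells. Then
$$[\mathcal Jv]\lesssim n\|v\|_{C^1},\qquad[\mathcal Aw]^2\le n^2\|w\|_0^2+\|\nabla w\|_0^2.\tag{3.3}$$

Write $\operatorname{osc}_tv(x)=\sup_{|y-x|_\infty\le t}|v(y)-v(x)|$. Taylor's series and Lemma 3.1 give, for $v\in V_{2n}$ and $t\mu\le1$,
$$\|\operatorname{osc}_tv\|_0\le\sum_{\alpha\ne0}\frac{t^{\alpha_1+\dots+\alpha_d}}{\alpha!}\|\partial^\alpha v\|_0\le(e^{dt\mu}-1)\|v\|_*\lesssim t\mu\|v\|_*.\tag{3.4}$$

**Lemma 3.2.** *If $h\mu$ is sufficiently small, depending only on $\Omega$, then every $v\in V_{2n}$ satisfies*
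$$\|v\|_{\rm reg}\lesssim[\mathcal Jv]+\epsilon\|v\|,\qquad[(\mathcal J-\mathcal A)v]\lesssim h\mu\|v\|_{\rm reg}.$$

*Proof.* By (G2), every point of $\Omega$ is within $Ch$ of $X$. Assign each point to a nearest centre. Each centre receives a set of measure $\lesssim h^d$, so for $w\in V_{2n}$,
$$\|w\|_0\lesssim\Big(h^d\sum_{x\in X}|w(x)|^2\Big)^{1/2}+\|\operatorname{osc}_{Ch}w\|_0.$$
Apply this to $v$ and its first derivatives. By (3.1) and (3.4), $\|v\|_1\lesssim[\mathcal Jv]+h\mu\|v\|_{\rm reg}$. Adding $\epsilon\|v\|$ and absorbing the small term proves the first bound.

For the second, let $x$ lie in an interior cell with centre $x_0$, and put $o=\sum_i\operatorname{osc}_h\partial_iv$. Then
$$|\nabla v(x_0)-\nabla v(x)|\le o(x),\qquad|v(x_0)-v(x)|\lesssim h\big(|\nabla v(x)|+o(x)\big).$$
Average over each cell, sum the squares, and use (3.1), (3.4) and $n\le\mu$. ∎

## 4 Computing frame approximations from grid data

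**Proposition 4.1.** *Let $h\le1/n$. There is a linear map $\Pi$ from data sets to $V_{2n}$ such that*
$$[\mathcal J(\Pi U-v)]+\epsilon\|\Pi U-v\|\lesssim[U-\mathcal Jv]+\epsilon\|v\|\tag{4.1}$$
*for all $U$ and all $v\in V_n$. The coefficients of $\Pi U$ can be computed in $O(h^{-d}\ell^{2d})$ operations.*

*Proof.* Put $L=\lceil(3d+2)\ell\rceil$ and $M=\lfloor n/(8L)\rfloor$. If $M=0$, let $\Pi U$ minimize $[U-\mathcal Jp]^2+\epsilon^2\|p\|^2$ over $p\in V_n$. This problem has $O(L^d)$ unknowns, and both claims follow at once. Assume therefore that $M\ge1$, and set $H=1/(2M)$.

*Step 1: cutoffs.* Let $\rho$ be the $L$-fold convolution of the uniform probability density on $[-H/(2L),H/(2L)]^d$. For each of the $(4M)^d$ points $Hj\in\mathbb T$, take the cubes of sides $H$ and $3H$ centred there. Convolve their indicators with $\rho$ to obtain $\theta_j$ and $\psi_j$ respectively. Let $B_j$ be the concentric cube of side $4H$. These cubes have bounded overlap, and
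$$\sum_j\theta_j=1,\qquad|\nabla\theta_j|\lesssim L/H\lesssim n,\qquad\psi_j=1\text{ on }\operatorname{supp}\theta_j,\qquad\operatorname{supp}\psi_j\subset B_j.$$

Let $\theta$ be any of the functions $\theta_j$, $\psi_j$. It is $C^1$ and takes values in $[0,1]$. For $|k|>n/2$,
$$|\hat\theta_k|\le\Big(\frac{2L}{\pi H|k|}\Big)^L\le e^{-L}\Big(\frac n{2|k|}\Big)^{d+2}.$$
Let $\theta^\circ\in V_{n/2}$ be its Fourier partial sum, and put $\|R\|_A=\sum(1+|k|)|\hat R_k|$, so that $\|R\|_{C^1}\lesssim\|R\|_A$. Summing the last bound and using (2.1) gives
$$\|(\theta-\theta^\circ)p\|_A\lesssim e^{-L}n^{2d+1}\|p\|\le\epsilon n^{-d-1}\|p\|,\qquad p\in V_{3n/2}.\tag{4.2}$$

*Step 2: definition and cost.* Let $Z$ consist of the elements of $V_{3n/2}$ with all frequencies in $M\mathbb Z^d$. They have period $4H$ in each variable, and $\dim Z\lesssim L^d$. Let $[\cdot]_j$ denote the data norm restricted to $X\cap\operatorname{supp}\theta_j$. Define
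$$p_j=\operatorname*{argmin}_{p\in Z}\Big\{[U-\mathcal Jp]_j^2+\epsilon^2\|p\|_{L^2(B_j)}^2\Big\},\qquad F=\sum_j\theta_jp_j.$$
Let $\Pi U\in V_{2n}$ interpolate $F$ on the uniform grid with $4n+1$ points in each direction.

Forming all the local normal equations costs $O(h^{-d}L^{2d})$. Solving them costs $O(M^dL^{3d})=O(n^dL^{2d})$. Each $\theta_j$ is a product of explicit splines of degree $L$, so one value of $F$ costs $O(L^d)$. An FFT completes the computation.

*Step 3: the local fits.* Fix $v\in V_n$, and let $D$ be the right side of (4.1). Let $q_j\in Z$ be the sum of the $M^d$ translates of $\psi_j^\circ v$ by $4H\mathbb Z^d$. The corresponding sum for $\psi_jv$ equals $\psi_jv$ on $B_j$. Thus (4.2) gives
$$\|q_j-\psi_jv\|_{C^1(B_j)}\lesssim(\epsilon/n)\|v\|.$$
By bounded overlap,
$$\sum_j[\mathcal J(v-q_j)]_j^2\lesssim\epsilon^2\|v\|^2,\qquad\sum_j\|q_j\|_{L^2(B_j)}^2\lesssim\|v\|^2.$$
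Comparing each minimizer $p_j$ with $q_j$, we obtain
$$\sum_j\Big([U-\mathcal Jp_j]_j^2+\epsilon^2\|p_j\|_{L^2(B_j)}^2\Big)\lesssim D^2.\tag{4.3}$$

*Step 4: assembly.* Since $\sum\nabla\theta_j=0$, on $X$ we have
$$U_0-F=\sum_j\theta_j(U_0-p_j),\qquad U'-\nabla F=\sum_j\theta_j(U'-\nabla p_j)+\sum_j(U_0-p_j)\nabla\theta_j.$$
Hence (4.3) gives $[U-\mathcal JF]+\epsilon\|F\|\lesssim D$.

Now write $F=\sum\theta_j^\circ p_j+R$, where the sum lies in $V_{2n}$. Since $\|p_j\|=M^{d/2}\|p_j\|_{L^2(B_j)}$, the Cauchy–Schwarz inequality and (4.3) give $\sum\|p_j\|\lesssim n^dD/\epsilon$. By (4.2), $\|R\|_A\lesssim D/n$. Interpolation reproduces $V_{2n}$. It does not increase $\|\cdot\|_A$, because aliasing does not increase $|k|$. Therefore $\|\Pi U-F\|_{C^1}\lesssim D/n$, and (4.1) follows from (3.3) and the triangle inequality. ∎

The data norm carries a weight $n$. The next result shows that $\Pi$ is nevertheless stable in the unweighted $H^1$ norm.

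**Corollary 4.2.** *If $h\mu$ is sufficiently small, then for all $U$, $v\in V_n$ and $w\in H^1(\Omega)$,*
$$\|\Pi U-v\|_{\rm reg}\lesssim[U-\mathcal Jv]+\epsilon\|v\|,\qquad\|\Pi\mathcal Aw\|_{\rm reg}\lesssim\|w\|_1.$$

*Proof.* The first bound combines (4.1) and Lemma 3.2. For the second, let $v\in V_n$ be the Fourier partial sum of $\mathcal Ew$. Then $\|v\|_{1,\mathbb T}+n\|w-v\|_0\lesssim\|w\|_1$. By (3.3) and Lemma 3.2,
$$[\mathcal Aw-\mathcal Jv]\le[\mathcal A(w-v)]+[(\mathcal A-\mathcal J)v]\lesssim\|w\|_1.$$
Apply the first bound, and use $\|v\|_{\rm reg}\lesssim\|w\|_1$. ∎

## 5 From first-order to spectral accuracy

Given corrections $\chi_k\in H^1(\Omega)$, we consider the iteration
$$u_0=0,\qquad u_{k+1}=\Pi(\mathcal Ju_k+\mathcal A\chi_k),\qquad0\le k<m=\lceil\log_2(n/\epsilon)\rceil.\tag{5.1}$$
Every iterate belongs to $V_{2n}$.

**Lemma 5.1.** *There is $\eta\in(0,1]$, depending only on $\Omega$, such that the following holds when $h\mu$ is sufficiently small. Let $v\in V_n$ and $e_k=u_k-v$. If*
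$$\|\chi_k+e_k\|_1\le\eta\|e_k\|_{\rm reg}+\nu,\qquad0\le k<m,\tag{5.2}$$
*then $\|e_m\|_{\rm reg}\lesssim\nu+\epsilon\|v\|$.*

*Proof.* By linearity of $\Pi$,
$$e_{k+1}=(\Pi\mathcal Jv-v)+\Pi(\mathcal J-\mathcal A)e_k+\Pi\mathcal A(\chi_k+e_k).$$
Corollary 4.2 and Lemma 3.2 give a constant $C_0\ge1$ with
$$\|e_{k+1}\|_{\rm reg}\le C_0\big(\epsilon\|v\|+h\mu\|e_k\|_{\rm reg}+\|\chi_k+e_k\|_1\big).$$
Take $\eta=1/(4C_0)$ and require $h\mu\le\eta$. Then
$$\|e_{k+1}\|_{\rm reg}\le\tfrac12\|e_k\|_{\rm reg}+C_0(\epsilon\|v\|+\nu).$$
The result follows, since $\|e_0\|_{\rm reg}\lesssim n\|v\|$ and $2^{-m}\le\epsilon/n$. ∎

The accuracy expected of a quasi-optimal first-order method for a function $r$ is measured by
$$\mathcal K_h(r)=\inf\{\|r-z\|_1+h\|z\|_2:z\in H^2(\Omega)\}.$$

**Theorem 5.2.** *There is $\eta_0>0$, depending only on $\Omega$, such that for every $\Lambda\ge1$ there is $c>0$ with the following property. Let $u\in H^1(\Omega)$, $\nu\ge0$ and $h\ell(n+\ell)\le c$. Suppose that a procedure, given any $w\in V_{2n}$, returns $\mathcal A\chi$ for some $\chi\in H^1(\Omega)$ satisfying*
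$$\|(u-w)-\chi\|_1\le\Lambda\mathcal K_h(u-w)+\eta_0\big(\|u-w\|_1+\epsilon\|w\|\big)+\nu.\tag{5.3}$$
*Run (5.1), taking $\chi_k$ to be its output for $w=u_k$. This uses $m$ calls and $O(h^{-d}\ell^{2d+1})$ further operations, and*
$$\|u-u_m\|_1+\epsilon\|u_m\|\lesssim\Lambda E_{n,\epsilon}(u)+\nu.$$

*Proof.* Set $\eta_0=\eta/2$. Fix $v\in V_n$, and put $D=\|u-v\|_1+\epsilon\|v\|$ and $e_k=u_k-v$. Then
$$\|u-u_k\|_1+\epsilon\|u_k\|\le D+\|e_k\|_{\rm reg}.$$
Taking $z=-e_k$ and using Lemma 3.1 gives $\mathcal K_h(u-u_k)\le D+Ch\mu\|e_k\|_{\rm reg}$. Since $\chi_k+e_k=\chi_k-(u-u_k)+(u-v)$, we obtain
$$\|\chi_k+e_k\|_1\le(\eta_0+C\Lambda h\mu)\|e_k\|_{\rm reg}+(\Lambda+2)D+\nu.\tag{5.4}$$
For small $c$, Lemma 5.1 gives $\|e_m\|_{\rm reg}\lesssim\Lambda D+\nu$. The iterates do not depend on $v$, so we may take the infimum. The operation count follows from Proposition 4.1. ∎

**Remark 5.3.** The procedure need not be linear, and it may commit a fixed relative error $\eta_0$ at every call. Absolute errors $\nu$ are amplified only by a constant, although the local problems inside $\Pi$ can be severely ill-conditioned.

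## 6 Elliptic boundary value problems

It remains to construct a fast procedure satisfying (5.3) for the problem (2.4).

### 6.1 A quasi-interpolant

For $w\in H^1(\mathbb T)$, define $I_hw\in Y_h$ by its nodal values. At a constrained node $y$, take the mean of $w$ over $\Gamma\cap\omega_y$. At a free node, take the mean over $\omega_y$. If $w$ vanishes on $\Gamma$, then $I_hw\in W_h$.

**Lemma 6.1.** *For every dyadic $h\le1/4$,*
$$h^{-1}\|w-I_hw\|+\|I_hw\|_{1,\mathbb T}\lesssim\|w\|_{1,\mathbb T}.$$
*If $w\in H^2(\mathbb T)$ then, uniformly in $0<\gamma\le1$,*
$$\|w-I_hw\|_{1,\mathbb T}\lesssim\gamma\|w\|_{1,\mathbb T}+\gamma^{-1}h\|w\|_{2,\mathbb T}.$$

*Proof.* Let $I_h^0$ use the volume mean $c_y$ at every node. This operator is local and $L^2$-stable, and it reproduces affine functions locally. By the Bramble–Hilbert lemma it satisfies the first bound, and $\|w-I_h^0w\|_{1,\mathbb T}\lesssim h\|w\|_{2,\mathbb T}$.

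Let $y$ be constrained, and let $\omega_y'$ be the concentric cube with twice the side of $\omega_y$. Apply (G4) to $w-c_y$ times a cutoff adapted to these cubes. Poincaré's inequality gives
$$\int_{\Gamma\cap\omega_y}|w-c_y|^2\,d\sigma\lesssim h\|\nabla w\|_{L^2(\omega_y')}^2.$$
By (2.2), $\sigma(\Gamma\cap\omega_y)\gtrsim h^{d-1}$. Thus $|I_hw(y)-c_y|^2\lesssim h^{2-d}\|\nabla w\|_{L^2(\omega_y')}^2$. Summing over $y$,
$$h^{-1}\|(I_h-I_h^0)w\|+\|(I_h-I_h^0)w\|_{1,\mathbb T}\lesssim\|\nabla w\|_{L^2(\Sigma_{Ch})}.$$
This proves the first claim. By (G4), the right side is $\lesssim(h\|w\|_{1,\mathbb T}\|w\|_{2,\mathbb T})^{1/2}$, and Young's inequality proves the second. ∎

### 6.2 A first-order scheme

For $0<\gamma\le1$, put
$$a_\gamma(\chi,\xi)=a(\chi,\xi)+\gamma^2(\chi,\xi)_{H^1(\mathbb T)},\qquad\|\xi\|_{(\gamma)}^2=\|\xi\|_1^2+\gamma^2\|\xi\|_{1,\mathbb T}^2.$$
Given values $t_y$ and an antilinear functional $F$ on $W_h$, we seek $\chi\in Y_h$ with
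$$\chi(y)=t_y\ \text{ at constrained nodes},\qquad a_\gamma(\chi,\xi)=F(\xi)\quad\text{for all }\xi\in W_h.\tag{6.1}$$
For $r\in H^1(\Omega)$, let $Sr$ be the solution when $t_y$ is the mean of $r$ over $\Gamma\cap\omega_y$ and $F=a(r,\cdot)$.

**Lemma 6.2.** *There are $\gamma_0,h_0>0$ such that, for $\gamma\le\gamma_0$ and $h\le h_0$,*
$$\|\xi\|_{(\gamma)}\lesssim\sup_{0\ne\zeta\in W_h}\frac{|a_\gamma(\xi,\zeta)|}{\|\zeta\|_{(\gamma)}},\qquad\xi\in W_h.\tag{6.2}$$
*In particular, (6.1) is uniquely solvable. Moreover,*
$$\|r-Sr\|_1\lesssim\gamma\|r\|_1+\gamma^{-1}\mathcal K_h(r),\qquad\|Sr\|_{1,\mathbb T}\lesssim\gamma^{-1}\|r\|_1.\tag{6.3}$$
*The constants are independent of $\gamma$ and $h$.*

*Proof.* For $\xi\in H^1_\Gamma$, let $\zeta\in H^1_\Gamma$ solve the adjoint problem
$$a(\varphi,\zeta)=C_G(\varphi,\xi)_{L^2(\Omega)}\qquad\text{for all }\varphi\in H^1_\Gamma.$$
It is uniquely solvable by the Fredholm alternative, and $\xi\mapsto\zeta$ is compact on $H^1_\Gamma$ by Rellich's theorem. By (2.3), $\operatorname{Re}a(\xi,\xi+\zeta)\ge\alpha\|\xi\|_1^2$.

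Lemma 6.1 and the density of $H^2(\Omega)$ show that $I_h\mathcal E$ converges strongly to the identity on $H^1(\Omega)$. The convergence is uniform on compact sets. Hence $\zeta_h=I_h\mathcal E\zeta\in W_h$ satisfies
$$\|\zeta_h\|_{1,\mathbb T}\lesssim\|\xi\|_1,\qquad\|\zeta-\zeta_h\|_1\le o(1)\|\xi\|_1$$
as $h\to0$, uniformly in $\xi$. For $\xi\in W_h$ it follows that
$$\operatorname{Re}a_\gamma(\xi,\xi+\zeta_h)\ge(\alpha-o(1))\|\xi\|_1^2+\gamma^2\|\xi\|_{1,\mathbb T}^2-C\gamma^2\|\xi\|_{1,\mathbb T}\|\xi\|_1.$$
For small $h$ and $\gamma$, this is $\gtrsim\|\xi\|_{(\gamma)}^2$. Since $\|\xi+\zeta_h\|_{(\gamma)}\lesssim\|\xi\|_{(\gamma)}$, we obtain (6.2).

Now put $\chi_*=I_h\mathcal Er$. Then $Sr-\chi_*\in W_h$, and for $\zeta\in W_h$,
$$a_\gamma(Sr-\chi_*,\zeta)=a(r-\chi_*,\zeta)-\gamma^2(\chi_*,\zeta)_{H^1(\mathbb T)}.$$
By (6.2) and Lemma 6.1,
$$\|Sr-\chi_*\|_{(\gamma)}\lesssim\|r-\chi_*\|_1+\gamma\|r\|_1.$$
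This gives the second bound in (6.3). For any $z\in H^2(\Omega)$, Lemma 6.1 also gives
$$\|r-\chi_*\|_1\lesssim\|r-z\|_1+\gamma\|z\|_1+\gamma^{-1}h\|z\|_2.$$
Using $\|z\|_1\le\|r\|_1+\|r-z\|_1$ proves the first bound. ∎

We now fix $\gamma$ so small that
$$\|r-Sr\|_1\le\tfrac12\eta_0\|r\|_1+\Lambda\mathcal K_h(r)\tag{6.4}$$
for some constant $\Lambda\ge1$. This choice is independent of $n$ and $\epsilon$, and constants may depend on it from here on. The norm $\|\cdot\|_{(\gamma)}$ is then equivalent to that of $H^1(\mathbb T)$. Subtracting $\sum t_y\beta_y$ from the solution of (6.1) and applying (6.2) gives
$$\|\chi\|_{1,\mathbb T}\lesssim\Big(h^{d-2}\sum_y|t_y|^2\Big)^{1/2}+\sup_{0\ne\xi\in W_h}\frac{|F(\xi)|}{\|\xi\|_{1,\mathbb T}}.\tag{6.5}$$

**Lemma 6.3.** *Fix $\delta>0$. Given the matrix of $a_\gamma$ and the numbers $t_y$, $F(\beta_y)$, one can compute $\tilde\chi\in Y_h$ with $\|\chi-\tilde\chi\|_{1,\mathbb T}\le\delta\|\chi\|_{1,\mathbb T}$ in $O(h^{-d}J^5)$ operations, where $h=2^{-J}$. The result depends linearly on $(t,F)$.*

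*Proof.* For $2\le j\le J$, let $\beta_{j,y}$ be the free hats on the grid of size $h_j=2^{-j}$. Define a Hilbert norm on $W_h$ by
$$\|\xi\|_B^2=\min\Big\{\sum_{j,y}h_j^{d-2}|c_{j,y}|^2:\ \xi=\sum_{j,y}c_{j,y}\beta_{j,y}\Big\}.$$
Its square is equivalent to the minimum of $\sum h_j^{-2}\|\xi_j\|^2$ over decompositions $\xi=\sum\xi_j$ with $\xi_j\in W_{h_j}$. Its Riesz map is
$$G\mapsto\sum_{j,y}h_j^{2-d}G(\beta_{j,y})\beta_{j,y},$$
which costs $O(h^{-d})$ by successive restriction and prolongation.

The inverse inequality on each level gives $\|\xi\|_{1,\mathbb T}^2\lesssim J\|\xi\|_B^2$. Conversely, take the $\xi_j$ to be the successive differences of the sequence $0,I_{h_2}\xi,\dots,I_{h_{J-1}}\xi,\xi$. Lemma 6.1 gives $\|\xi_j\|\lesssim h_j\|\xi\|_{1,\mathbb T}$, so $\|\xi\|_B^2\lesssim J\|\xi\|_{1,\mathbb T}^2$.

By (6.2), the operator representing $a_\gamma$ on $(W_h,\|\cdot\|_B)$ therefore has singular values in $[c/J,CJ]$. Applying it or its adjoint costs $O(h^{-d})$. Richardson's iteration for the normal equations contracts by a factor $1-c'J^{-4}$ per step. Starting from $\sum t_y\beta_y$, the initial error is $\lesssim h^{-1}\|\chi\|$ in $H^1(\mathbb T)$. Thus $O(J^5)$ steps suffice. ∎

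### 6.3 The main result

**Theorem 6.4.** *Let $\Omega$ be a Lipschitz domain with $\overline\Omega\subset(-1,1)^d$, and let $\Gamma$ and $a$ satisfy the assumptions of §2.3. There are constants $c,C>0$, depending only on $\Omega$, $\Gamma$ and $a$, with the following property.*

*Let $n\ge2$ be even, $0<\epsilon\le1/2$ and $\ell=\log(n/\epsilon)$. Let $h$ be the largest power of two with $h\ell(n+\ell)\le c$. From (I1)–(I3), a deterministic algorithm, linear in $(f,g)$, computes the coefficients of $\tilde u\in V_{2n}$ in at most*
$$C(n+\ell)^d\ell^{3d+2}$$
*operations. For every $f$ and $g$, the solution $u$ of (2.4) satisfies*
$$\|u-\tilde u\|_1+\epsilon\|\tilde u\|\le C\,E_{n,\epsilon}(u).$$

*Proof.* Given $w\in V_{2n}$, we approximate $S(u-w)$. Its data are the boundary means of $g-w$ and the loads $f(\beta_y)-a(w,\beta_y)$. The terms involving $f$ and $g$ are given by (I2).

To evaluate the other terms, replace $w$ on each cell by its Taylor polynomial of degree $P$ at the centre. All these polynomials are obtained from $O(P^d)$ FFTs of size $(2/h)^d$, and they are integrated exactly using (I3). The same moments give the matrix of $a_\gamma$. Since $nh$ is small, (2.1) bounds the $C^1$ error on each cell, and hence the error in each datum, by
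$$\tau\lesssim2^{-P}n^{d+1}\|w\|.$$
By (6.5), these errors change the solution of (6.1) by $O(h^{-d}\tau)$ in $H^1(\mathbb T)$. As $J\lesssim\ell$, a choice $P=O(\ell)$ makes this at most $\frac14\eta_0\epsilon\|w\|$.

By (6.3), the solution with these perturbed data has $H^1(\mathbb T)$ norm $\lesssim\|u-w\|_1+\epsilon\|w\|$. Apply Lemma 6.3 with $\delta$ a sufficiently small constant. The computed function satisfies
$$\|\tilde\chi-S(u-w)\|_1\le\tfrac12\eta_0\big(\|u-w\|_1+\epsilon\|w\|\big).$$
Together with (6.4), this is (5.3) with $\nu=0$. Theorem 5.2 gives the error bound for $\tilde u=u_m$.

One call costs $O(h^{-d}(\ell^{d+1}+\ell^5))$, including the cell averages of $\tilde\chi$. Since $d\ge2$ and $m\lesssim\ell$, the total cost is $O(h^{-d}\ell^{2d+2})$. Finally, $h^{-1}\lesssim\ell(n+\ell)$. ∎

### 6.4 Discussion

Taking $v=0$ in (1.1) shows that $\|\tilde u\|_1\lesssim\|u\|_1$. The linear map $(f,g)\mapsto\tilde u$ therefore has an absolute condition number bounded independently of $n$ and $\epsilon$, in the natural norms of (2.4). As in [1], the function is computed stably even though its coefficients need not be.

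**Corollary 6.5.** *Take $\epsilon=n^{-1-\log n}$ in Theorem 6.4. Then the algorithm uses $O(N\log^{6d+4}N)$ operations. For every $s\ge1$ such that $u\in H^s(\Omega)$,*
$$\|u-\tilde u\|_1\le C_sN^{-(s-1)/d}\|u\|_s.$$

*Proof.* The Fourier partial sum of $\mathcal Eu$ shows that $E_{n,\epsilon}(u)\le C_s(n^{1-s}+\epsilon)\|u\|_s$. Here $\epsilon\le C_sn^{1-s}$ and $\ell=O(\log^2n)$. ∎

The algorithm does not use $s$. Its convergence is superalgebraic whenever $u\in C^\infty(\overline\Omega)$. If corners or rough coefficients make $u$ singular, the bound (1.2) still holds, but $E_{n,\epsilon}(u)$ decays correspondingly slowly.

## 7 Solutions from point values

We finally consider
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma=\partial\Omega.$$
For each constrained node $y$, let $x_y$ be any point of $\partial\Omega\cap(y+[-h,h]^d)$. No integrals, normals or parametrization of the boundary will be needed.

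**Theorem 7.1.** *Let $\Omega$, $n$, $\epsilon$ and $h$ be as in Theorem 6.4, with $c$ sufficiently small, and suppose that $u\in C^2(\overline\Omega)$. From (I1), the points $x_y$, the values $g(x_y)$, and the values of $f$ at the free nodes in $\Omega$, one can compute $\tilde u\in V_{2n}$ in $O((n+\ell)^d\ell^{3d+2})$ operations such that*
$$\|u-\tilde u\|_1+\epsilon\|\tilde u\|\lesssim\inf\{\|u-v\|_{C^2(\overline\Omega)}+\epsilon\|v\|:v\in V_n\}.$$

*Proof.* Each free hat is supported either inside $\Omega$ or outside it. Let $S'r$ solve (6.1) with $t_y=r(x_y)$, with loads $-h^d\Delta r(y)$ at the free nodes in $\Omega$, and with zero loads at the other free nodes. We compare $S'$ with $S$ by applying (6.5) to the differences of their data.

For $r\in C^2(\overline\Omega)$, the boundary values differ by $O(h\|r\|_{C^1})$ and the loads by $O(h^d\|r\|_{C^2})$. Hence
$$\|(S'-S)r\|_{1,\mathbb T}\lesssim\|r\|_{C^2(\overline\Omega)}.\tag{7.1}$$
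We claim that also
$$\|(S'-S)w\|_{1,\mathbb T}\lesssim(h\mu)^{1/2}\|w\|_{\rm reg},\qquad w\in V_{2n}.\tag{7.2}$$

*Boundary values.* Let $t_y$ now denote their difference, and put $o=\sum_i\operatorname{osc}_{4h}\partial_iw$. For every $x\in\omega_y\cap\Omega$, we have $|t_y|\lesssim h(|\nabla w(x)|+o(x))$. This set has measure $\gtrsim h^d$ by (G2). Averaging over it and summing gives
$$h^{d-2}\sum_y|t_y|^2\lesssim\|\nabla w\|_{L^2(\Omega\cap\Sigma_{Ch})}^2+\|o\|_0^2\lesssim h\mu\|w\|_{\rm reg}^2.$$
The last step uses (G4) for $\mathcal E\partial_iw$, Lemma 3.1 and (3.4).

*Loads.* At a free node in $\Omega$, $a(w,\beta_y)=-h^d(\mathcal M\Delta w)(y)$, where $\mathcal M$ is convolution with $h^{-d}\beta_0$. Let $\delta_i$ be the backward difference quotient of step $h$. On $V_{2n}$,
$$\mathcal M=\prod_{i=1}^d\Big(\frac{\sinh(h\partial_i/2)}{h\partial_i/2}\Big)^2,\qquad\delta_i=\partial_iT_i,\qquad T_i=\frac{1-e^{-h\partial_i}}{h\partial_i},$$
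where the quotients stand for their power series. By Lemma 3.1, $\mathcal M$ and $T_i$ differ from the identity by $O(h\mu)$ in the operator norm of $(V_{2n},\|\cdot\|_*)$. The difference of the loads at $y$ is therefore $h^d\sum_i\delta_iG_i(y)$, where
$$G_i=T_i^{-1}(\mathcal M-I)\partial_iw,\qquad\|G_i\|_*\lesssim h\mu\|w\|_{\rm reg}.$$
Test against $\xi\in W_h$. We may replace $\xi$ by $\xi1_\Omega$, which also belongs to $W_h$. After summation by parts, only vertices of interior cells contribute. By (3.4), the sum of $h^d|G_i(y)|^2$ over these vertices is $\lesssim\|G_i\|_*^2$. The load difference thus has dual norm $\lesssim h\mu\|w\|_{\rm reg}$. This proves (7.2).

*The iteration.* Run the algorithm of Theorem 6.4 with $S'$ in place of $S$. The values $\Delta u_k(y)$ come from an FFT, and the values $u_k(x_y)$ from the same Taylor polynomials as before. Fix $v\in V_n$ and write $u-u_k=(u-v)-e_k$. By (7.1) and (7.2), the replacement adds at most
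$$C\|u-v\|_{C^2(\overline\Omega)}+C(h\mu)^{1/2}\|e_k\|_{\rm reg}$$
to the right side of (5.4). For small $c$, the coefficient of $\|e_k\|_{\rm reg}$ is still at most $\eta$, and Lemma 5.1 completes the proof. ∎

## 8 Conclusions and further research

For the elliptic problems of §2.3, the regularized best approximation error of [1] is attained, up to a constant and a doubling of the degree, in a nearly linear number of operations on any Lipschitz domain. The penalty on the coefficients does two jobs in the proof. It makes differentiation on the truncated frame only logarithmically larger than on the torus, and it allows frame approximations to be computed locally. A first-order solver on a fixed grid is then enough to reach spectral accuracy.

Several questions remain. First, the powers of $\ell$ and the constants have not been optimized, and we report no numerical experiments. A practical method would presumably refine the grid, and solve dense local problems, only near the boundary. Second, Theorem 5.2 controls errors made by the solver, but we have not analysed rounding errors inside $\Pi$. Third, the constants depend on the operator, so the results give no uniformity in a wavenumber or a contrast. Finally, it would be valuable to treat the augmented and concatenated frames of [1] in the same way, since these can represent corner singularities. The first step would be an analogue of Lemma 3.1 for such frames.
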